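\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\spro}[1]{\langle #1\rangle}

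\title{A sharp Sard theorem for the limiting risks of gradient flows\\
in the training of shallow ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For artificial neural networks (ANNs) with one hidden layer and rectified linear unit (ReLU) activation, the risk of a bounded gradient flow (GF) trajectory is known to converge to a critical value of the risk function. We ask how large the set of these limiting risks can be if the target function and the input density are merely continuous. For ANNs with $d$ inputs and $H$ hidden neurons we prove that this set has Lebesgue measure zero for all such data if and only if $dH\le 3$. For every other architecture it can contain an interval. No fixed finite degree of smoothness of the target function prevents this. If $d\ge 2k+4$ or $H\ge 3k+9$, then there is a $C^k$ target function for which, under the uniform input distribution, the limiting risks fill an interval, and each open subinterval is reached from an open set of initial values.
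\end{abstract}

\tableofcontents

\section{Introduction}

Convergence results for the training of artificial neural networks (ANNs) usually identify the limit of the risk only as a critical value. For ANNs with one hidden layer and rectified linear unit (ReLU) activation, Jentzen \& Riekert~\cite[Theorem~1.1]{JR} prove such a result for all bounded gradient flow (GF) trajectories, all continuous target functions, and all absolutely continuous input distributions. How much it says depends on how many critical values there are. For an affine target function on an interval with uniform inputs there are finitely many (see Cheridito et al.~\cite{CJR}), and this is what allows \cite{JR} to deduce convergence to zero from a small initial risk. In this article we ask what remains of this for continuous data: \emph{do the possible limiting risks at least form a null set?}

This is a question of Morse--Sard type. In stochastic approximation, smallness of the set of critical values is a standard hypothesis; cf., e.g., \cite{BHS,DDKL}. For the true risk of ANNs it has been verified through tame geometry, which requires semialgebraic or subanalytic data; see Bolte et al.~\cite{BLP} and, for piecewise polynomial data, the related results of Eberle et al.~\cite{EJRW}. Outside this class, the closest result we know is due to Ibragimov et al.~\cite{IJKR}. They construct a Lipschitz continuous target function with uncountably many realization functions of local minimum points, which is a statement about realizations and not about the number of risk values. A Sard type hypothesis on a different function, the first variation of the risk, enters the mean field theory of Chizat \& Bach~\cite{CB}. We refer to Wojtowytsch~\cite[Appendix~B]{Woj} for a discussion of that hypothesis and of the roles which smoothness and dimension play in it. We are not aware of an earlier answer to the question above.

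Theorem~\ref{thm:main} answers it for every architecture. In this theorem $d$ is the input dimension, $H$ is the number of hidden neurons, $f$ is the target function, and $p$ is an unnormalized density of the input data. We write $y_+=\max\{y,0\}$. The function $\cG_{f,p}$ is the generalized gradient of the risk $\cL_{f,p}$ which results from assigning the derivative $0$ to the ReLU function at the origin. By \cite[Proposition~2.2]{JR} it coincides with the generalized gradient used in \cite{JR}.

\begin{theorem}\label{thm:main}
Let $d,H\in\N$, $\fd=dH+2H+1$, $\fa\in\R$, $\fb\in(\fa,\infty)$, $D=[\fa,\fb]^d$. For $\theta=((w_i,b_i,v_i)_{i=1}^H,c)\in(\R^d\times\R\times\R)^H\times\R=\R^\fd$ let
\[
\textstyle\cN^\theta(x)=c+\sum_{i=1}^H v_i(w_i\cdot x+b_i)_+,\qquad I_i^\theta=\{x\in D\colon w_i\cdot x+b_i>0\}.
\]
For $f\in C(D,\R)$, $p\in C(D,[0,\infty))$ let $\cL_{f,p}(\theta)=\int_D(\cN^\theta-f)^2p\dd x$, let
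\begin{equation}\label{eq:grad}
\cG_{f,p}(\theta)=2\int_D\Bigl(\bigl(v_ix\one_{I_i^\theta}(x),\,v_i\one_{I_i^\theta}(x),\,(w_i\cdot x+b_i)_+\bigr)_{i=1}^H,\,1\Bigr)(\cN^\theta(x)-f(x))\,p(x)\dd x,
\end{equation}
and let $\cC_{f,p}$ be the set of the limits $\lim_{t\to\infty}\cL_{f,p}(\Theta_t)$ over all bounded $\Theta\in C([0,\infty),\R^\fd)$ with
\begin{equation}\label{eq:gf}
\textstyle\forall\,t\in[0,\infty)\colon\quad\Theta_t=\Theta_0-\int_0^t\cG_{f,p}(\Theta_s)\dd s.
\end{equation}
Then the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item It holds that $dH\le3$.
\item For all $f\in C(D,\R)$, $p\in C(D,[0,\infty))$ the set $\cC_{f,p}$ has Lebesgue measure zero.
\item For all $f\in C(D,\R)$, $p\in C(D,[0,\infty))$ the set $\cC_{f,p}$ has empty interior.
\end{enumerate}
Moreover, if $dH\ge4$ and $d\ge2$, then there exists $f\in C(D,\R)$ such that $\cC_{f,1}$ has non-empty interior.
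\end{theorem}

Once the parameters which enter linearly are eliminated, the risk depends on $dH$ variables and is in general no better than $C^2$. The classical Morse--Sard theorem can therefore at best reach $dH\le2$. The two cases with $dH=3$ hold for different reasons. For $(d,H)=(1,3)$ a sign condition prevents the reduced Hessian from vanishing. For $(d,H)=(3,1)$ the Radon transform supplies a third weak derivative.

The values in $\cC_{f,p}$ might be attained only by exceptional trajectories, and the failure of the Sard property might be confined to very rough target functions. Our second result excludes both explanations.

\begin{theorem}\label{thm:dyn}
In the notation of Theorem~\ref{thm:main}, let $k\in\N_0$ and assume that $d\ge2k+4$ or $H\ge3k+9$. Then there exist $f\in C^k(D,\R)$ and a non-empty open interval $\cJ\subseteq\cC_{f,1}$ with the following property. For every non-empty open $\cJ'\subseteq\cJ$ there exists a non-empty open $O\subseteq\R^\fd$ such that every solution $\Theta$ of \eqref{eq:gf} with $p=1$ and $\Theta_0\in O$ is bounded and satisfies $\lim_{t\to\infty}\cL_{f,1}(\Theta_t)\in\cJ'$.
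\end{theorem}

Equation \eqref{eq:gf} has a unique solution for every initial value by \cite[Theorem~1.1]{EJRW}. Hence, for any random initialization with full support, the support of the law of the limiting risk contains $\cJ$.

We point out two limits of these results. The positive part of Theorem~\ref{thm:main} concerns continuous densities and not all absolutely continuous distributions. For $d=1$ and $4\le H\le8$ our counterexample has a density which vanishes on an interval, and we do not decide these five cases for the uniform distribution.

Several ingredients of the proofs are classical. Failure of the Sard property at low regularity goes back to Whitney~\cite{W35}, and the device of adding Cantor type functions of separate variables appears in Grinberg~\cite{Gri}. We also use Kakeya's argument for subsums of a series~\cite{Kak}, the $L^2$-smoothing of the Radon transform (cf.~\cite{Nat}), and Abel type inversion as in Cormack~\cite{Cor}. The main difficulty is that a risk function cannot be prescribed freely: the data have bounded support, and all neurons are coupled through the same data.

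Section~\ref{sec:red} reduces the problem to extremal architectures. Section~\ref{sec:pos} proves the Sard property for $(d,H)\in\{(1,3),(3,1)\}$. Section~\ref{sec:unif} contains the examples with uniform inputs, among them $(4,1)$ and $(2,2)$, and Section~\ref{sec:four} treats $(1,4)$. In Section~\ref{sec:proofs} we deduce Theorems~\ref{thm:main} and~\ref{thm:dyn}.

\section{Critical points and limiting risks of gradient flows (GFs)}\label{sec:red}

In this section we describe the limiting risks by orthogonality relations (Lemma~\ref{lem:orth}). We then show that examples pass to larger architectures (Lemma~\ref{lem:mono}) and that certain local minimum points trap GF trajectories (Lemma~\ref{lem:trap}). The last result relies on the invariant quantities in \cite[Proposition~4.4]{JR}.

\subsection{Mathematical framework}

\begin{setting}\label{set}
Let $d,H,\fd,D,\cN^\theta,I_i^\theta$ be as in Theorem~\ref{thm:main}, let $f\in C(D,\R)$, $p\in C(D,[0,\infty))$, and write $\cL,\cG,\cC$ for $\cL_{f,p},\cG_{f,p},\cC_{f,p}$. Let $\mu(\mathrm dx)=p(x)\dd x$, and let $\spro{\cdot,\cdot}$ and $\norm{\cdot}$ be the inner product and the norm of $L^2(\mu)$. A \emph{rescaling} of $\theta$ is a vector $((s_iw_i,s_ib_i,v_i/s_i)_{i=1}^H,c)$ with $s_1,\dots,s_H>0$. Call $\theta$ \emph{stable} if $w_i\ne0$ and $v_i\ne0$ for all $i$ and if $\cL(\vartheta)>\cL(\theta)$ for all $\vartheta$ near $\theta$ which are not rescalings of $\theta$.
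\end{setting}

\begin{lemma}\label{lem:orth}
Assume Setting~\ref{set}. Then $\cC=\cL(\cG^{-1}(\{0\}))$, and this is the set of the risks of all $\theta$ whose residual $r=\cN^\theta-f$ satisfies
\begin{equation}\label{eq:orth}
\spro{r,1}=0\qquad\text{and}\qquad\spro{r,g\one_{I_i^\theta}}=0\quad\text{for all $i$ and all affine $g$.}
\end{equation}
One may require in addition that $I_i^\theta=\varnothing$ whenever $v_i=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
By \cite[Lemma~3.1 and Theorem~3.2]{JR} the risk of a bounded GF trajectory decreases to the risk of a zero of $\cG$. Conversely, every zero of $\cG$ is a constant trajectory. By \eqref{eq:grad}, the relations \eqref{eq:orth} imply $\cG(\theta)=0$. If $\cG(\theta)=0$, then $\spro{r,1}=0$ and the remaining relations hold for all $i$ with $v_i\ne0$. The neurons with $v_i=0$ can be replaced by zero without changing $\cN^\theta$.
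\end{proof}

\subsection{Passing to larger architectures}

\begin{lemma}\label{lem:mono}
Assume Setting~\ref{set}, let $d'\ge d$, $H'\ge H$, and let $D'=[\fa',\fb']^{d'}$ be a non-degenerate cube. Let $\Phi\colon D'\to D$ be the projection onto the first $d$ coordinates followed by the coordinatewise increasing affine bijection onto $D$, and let $\varrho=\operatorname{vol}(D')/\operatorname{vol}(D)$. Consider the data $f\circ\Phi$, $p\circ\Phi$ on $D'$. Then
\begin{enumerate}[label=(\roman*)]
\item the set of limiting risks for the width $H'$ contains $\varrho\,\cC$ and
\item for every stable $\theta$ there is a stable point for the width $H$ with risk $\varrho\cL(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
If $\theta$ satisfies \eqref{eq:orth}, then by Fubini's theorem so does the ANN $\cN^\theta\circ\Phi$, padded with zero neurons. This gives (i).

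An affine bijection of the inputs acts on the parameters by a linear isomorphism which commutes with rescalings. For (ii) we may thus assume that $\Phi(x,x')=x$. Let $\vartheta$ have the inner weights $(w_i,w_i')$ and be close to the extension of $\theta$ by $w_i'=0$. Its risk is the integral over $x'$ of $\cL((w_i,b_i+w_i'\cdot x',v_i)_i,c)$, which is at least $\varrho\cL(\theta)$. Equality forces all these parameter vectors to be rescalings of $\theta$. The scaling factors are determined by the $v_i$, so they do not depend on $x'$. Hence all $w_i'$ vanish.
\end{proof}

\subsection{GFs near stable points}

\begin{lemma}\label{lem:trap}
Assume Setting~\ref{set}, let $\theta$ be stable, and let $H'\ge H$, $\varepsilon>0$. Then there is a non-empty open set of parameters of width $H'$ from which every GF trajectory is bounded and has its limiting risk within distance $\varepsilon$ of $\cL(\theta)$.
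\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Neurons with $(w_i,b_i,v_i)$ near $(0,-1,0)$ are inactive on $D$ and never move, so we may assume that $H'=H$. Let $W_i=\abs{w_i}^2+b_i^2-v_i^2$ and
\[
\textstyle V(\vartheta)=\cL(\vartheta)-\cL(\theta)+\sum_{i=1}^H(W_i(\vartheta)-W_i(\theta))^2.
\]
Along GF trajectories $\cL$ is non-increasing and the $W_i$ are constant \cite[Lemma~3.1 and Proposition~4.4]{JR}. Thus $V$ is non-increasing. Since $W_i$ is strictly increasing in the scaling factor $s_i$, the point $\theta$ is a strict local minimum point of $V$. Choose a closed ball $B$ around $\theta$ with $V>0$ on $\partial B$ and $\abs{\cL-\cL(\theta)}<\varepsilon$ on $B$. No trajectory which starts in $\{\vartheta\in\operatorname{int}B\colon V(\vartheta)<\min_{\partial B}V\}$ can reach $\partial B$.
\end{proof}

\section{The Sard property for ANNs with at most three inner weights}\label{sec:pos}

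The main results of this section are Propositions~\ref{prop:13} and~\ref{prop:31}. The first combines the elementary Sard type estimate in Lemma~\ref{lem:sard} with the computations in Lemmas~\ref{lem:hess} and~\ref{lem:jump}. The second combines the regularity result in Lemma~\ref{lem:radon} with a theorem of Bourgain, Korobkov, \& Kristensen.

\subsection{Critical points of corank at most two}

\begin{lemma}\label{lem:sard}
Let $U\subseteq\R^n$ be open, let $\Lambda\in C^2(U,\R)$, and let $E$ be the set of the critical points of $\Lambda$ at which the kernel of the Hessian has dimension at most $2$. Then $\Lambda(E)$ is a null set.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sard}]
At a point of $E$ at least $n-2$ components of $\nabla\Lambda$ have independent differentials. The critical points in a small closed ball $B$ around this point therefore lie in a compact part of a $C^1$-submanifold of dimension at most $2$. They can be covered by $O(\delta^{-2})$ sets of diameter $\delta$. For critical points $x,y\in B$ integration by parts gives
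\[
\textstyle\Lambda(y)-\Lambda(x)=\int_0^1(\frac12-t)\,\Lambda''(x+t(y-x))[y-x,y-x]\dd t=o(\abs{y-x}^2)
\]
uniformly, because $\Lambda''$ is uniformly continuous on $B$ and $\int_0^1(\frac12-t)\dd t=0$. Letting $\delta\to0$ shows that the image of the critical points in $B$ is a null set. Countably many such balls cover $E$.
\end{proof}

\subsection{ANNs with one input and three hidden neurons}

For $d=1$, knots $q_j\in(\fa,\fb)$, and signs $\epsilon_j\in\{-1,1\}$ we write
\[
\varphi_j(x)=(\epsilon_j(x-q_j))_+,\qquad h_j(x)=\one_{(0,\infty)}(\epsilon_j(x-q_j)).
\]

\begin{lemma}\label{lem:hess}
Assume Setting~\ref{set} with $d=1$ and let $g_1,\dots,g_m$ be piecewise affine functions with finitely many jumps. Let $r=\sum_l\beta_lg_l+\sum_j\alpha_j\varphi_j-f$ and $\Lambda(\beta,\alpha,q)=\norm{r}^2$. Then $\Lambda$ is $C^2$ where no $q_j$ is a jump point of any $g_l$. It holds there that $\partial_{q_j}\Lambda=-2\epsilon_j\alpha_j\spro{r,h_j}$. If $\spro{r,h_j}=0$ for all $j$ with $\dot q_j\ne0$, then the second derivative of $\Lambda/2$ in the direction $(\dot\beta,\dot\alpha,\dot q)$ equals
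\begin{equation}\label{eq:hess}
\textstyle\bigl\lVert\sum_l\dot\beta_lg_l+\sum_j(\dot\alpha_j\varphi_j-\epsilon_j\alpha_j\dot q_jh_j)\bigr\rVert^2+\sum_j\alpha_jr(q_j)p(q_j)\dot q_j^2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
The map $q_j\mapsto\varphi_j\in L^2(\mu)$ is $C^1$ with derivative $-\epsilon_jh_j$. If $g$ is bounded, measurable, and continuous near $q_j$, then $\spro{g,h_j}$ has the derivative $-\epsilon_jg(q_j)p(q_j)$ in $q_j$. These two rules give all partial derivatives of $\Lambda$ up to order two and show that they are continuous, also where knots coincide. The second derivative of $\Lambda/2$ is the sum of \eqref{eq:hess} and $-2\sum_j\epsilon_j\dot\alpha_j\dot q_j\spro{r,h_j}$.
\end{proof}

\begin{lemma}\label{lem:jump}
Assume Setting~\ref{set} with $d=1$ and let $q_1<\dots<q_n$ divide $D$ into cells of positive $\mu$-measure. Let $P\subseteq L^2(\mu)$ be the space of the functions which are affine on each cell, let $J_jg=g(q_j+)-g(q_j-)$, and let $V\subseteq P$ be a hyperplane with normal vector $\bn$. Let $\hat e_j\in P$ and $e_j\in V$ be the Riesz representatives of $J_j$ on $P$ and $V$. Then $\hat e_j$ is supported on the two cells adjacent to $q_j$, and
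\begin{equation}\label{eq:rep}
e_j=\hat e_j-\frac{J_j\bn}{\norm{\bn}^2}\,\bn,\qquad\spro{e_i,e_j}=\spro{\hat e_i,\hat e_j}-\frac{(J_i\bn)(J_j\bn)}{\norm{\bn}^2}.
\end{equation}
If the cell $(q_j,q_{j+1})$ has mass $m$, mean $\bar x$, and $\sigma=\int_{q_j}^{q_{j+1}}(x-\bar x)^2\,\mu(\mathrm dx)$, then
\begin{equation}\label{eq:pos}
\spro{\hat e_j,\hat e_{j+1}}=\frac{(\bar x-q_j)(q_{j+1}-\bar x)}{\sigma}-\frac1m>0.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
The function $e_j$ is the orthogonal projection of $\hat e_j$ onto $V$, which gives \eqref{eq:rep}. On the affine functions on one cell, evaluation at $y$ is represented by $x\mapsto1/m+(x-\bar x)(y-\bar x)/\sigma$. This gives the statement on the supports and the identity in \eqref{eq:pos}. The product of that expression with $m\sigma$ is $\int_{q_j}^{q_{j+1}}(x-q_j)(q_{j+1}-x)\,\mu(\mathrm dx)>0$.
\end{proof}

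\begin{prop}\label{prop:13}
Assume Setting~\ref{set} with $d=1$ and $H=3$. Then $\cC$ is a null set.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:13}]
We may assume that $\mu\ne0$. Let $\theta$ be as in Lemma~\ref{lem:orth}, including its last requirement. We show that $\cL(\theta)$ is attained at a critical point of corank at most $2$ of one of countably many functions $\Lambda$. Lemma~\ref{lem:sard} then gives the claim.

Call the neuron $i$ \emph{rigid} if $I_i^\theta$ agrees up to a $\mu$-null set with $D\cap Q_i$ for an interval $Q_i$ with rational endpoints. Any other neuron has an irrational knot in $(\fa,\fb)$ and contributes $\alpha_i\varphi_i$ with $\alpha_i\ne0$.

Suppose first that the non-rigid neurons have at most two distinct knots. Consider the function $1$, the functions $\one_{Q_i}$ and $x\one_{Q_i}$ for rigid $i$, and the functions $\varphi_i$ for non-rigid $i$. Their span in $L^2(\mu)$ contains $\cN^\theta$. Select a basis among them and let $\Lambda$ be the risk as a function of the coefficients and of the at most two knots. Only countably many functions arise in this way. By \eqref{eq:orth} and Lemma~\ref{lem:hess}, $\cN^\theta$ corresponds to a critical point near which $\Lambda$ is $C^2$. The Hessian is positive definite in the coefficients, so its corank is at most $2$.

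Otherwise there are three non-rigid neurons with knots $q_1<q_2<q_3$. All four cells have positive measure, since a neuron whose knot borders a null cell is rigid. Take $\Lambda=\norm{c+\sum_j\alpha_j\varphi_j-f}^2$. The seven functions $1,\varphi_j,h_j$ are linearly independent, as one sees from their jumps and the jumps of their slopes. They span a hyperplane $V$ in the space $P$ of Lemma~\ref{lem:jump}. Let $\tilde h_j$ be the component of $h_j$ orthogonal to $V_0=\operatorname{span}\{1,\varphi_1,\varphi_2,\varphi_3\}$. By \eqref{eq:hess}, the Schur complement of the coefficient block in the Hessian of $\Lambda/2$ is a $3\times3$ matrix with the off-diagonal entries $\epsilon_i\epsilon_j\alpha_i\alpha_j\spro{\tilde h_i,\tilde h_j}$.

Assume that the corank is $3$. Then this matrix vanishes, so the $\tilde h_j$ form an orthogonal basis of the orthogonal complement of $V_0$ in $V$. The $e_i$ lie in this complement and satisfy $\spro{e_i,\tilde h_j}=J_ih_j=\epsilon_j\delta_{ij}$. Hence the $e_i$ are pairwise orthogonal as well. With $z_j=J_j\bn$, Lemma~\ref{lem:jump} now yields
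\[
z_1z_2>0,\qquad z_2z_3>0,\qquad z_1z_3=0,
\]
which is impossible.
\end{proof}

\subsection{ANNs with three inputs and one hidden neuron}

\begin{lemma}\label{lem:radon}
Let $g\in L^2(\R^2\times\R)$ have compact support and let $Tg(s,u)=\int g(z,y)(u+s\cdot z-y)_+\dd z\dd y$ for $(s,u)\in\R^2\times\R$. Then $Tg\in C^1(\R^3)\cap W^{3,2}_{\mathrm{loc}}(\R^3)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:radon}]
Dominated convergence shows that $Tg\in C^1$ and $\partial_{s_i}Tg=\partial_uT(z_ig)$. Let $g$ be smooth. Then $\partial_u^2Tg(s,u)=\int g(z,u+s\cdot z)\dd z$, and the Fourier transform of this function in $u$ is $\hat g(-\eta s,\eta)$. Plancherel's theorem and the substitution $\xi=-\eta s$ give
\[
\textstyle\int\abs{\partial_u^3Tg}^2\dd s\dd u=\frac1{2\pi}\int\eta^2\abs{\hat g(-\eta s,\eta)}^2\dd s\dd\eta=(2\pi)^2\int g^2\dd z\dd y.
\]
Every derivative of $Tg$ of order three has the form $\partial_u^3T(z^\beta g)$ with $\abs\beta\le3$. The claim follows by mollifying $g$.
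\end{proof}

\begin{prop}\label{prop:31}
Assume Setting~\ref{set} with $d=3$ and $H=1$. Then $\cC$ is a null set.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:31}]
We may assume that $\mu\ne0$. Extend $p$ by zero and let $\bar f$ be the $\mu$-mean of $f$. Let $\theta$ satisfy \eqref{eq:orth}. If $\cN^\theta$ is $\mu$-a.e.\ constant, then $\cL(\theta)=\norm{f-\bar f}^2$. Otherwise, after one of finitely many permutations and reflections of the coordinates, we have $\cN^\theta=c+\alpha\varphi$ with $\varphi(z,y)=(u+s\cdot z-y)_+$, and $(s,u)$ belongs to the open set $U$ on which
\[
\textstyle\Sigma=\norm{\varphi}^2-\frac{\spro{\varphi,1}^2}{\mu(D)}=uTp+\sum_{i=1}^2s_iT(z_ip)-T(yp)-\frac{(Tp)^2}{\mu(D)}
\]
is positive. On $U$ let
\[
R(s,u)=\min_{c,\alpha}\norm{c+\alpha\varphi-f}^2=\norm{f-\bar f}^2-\Sigma^{-1}\bigl[T((f-\bar f)p)\bigr]^2.
\]
The minimizing pair is a $C^1$-function of $(s,u)$. Hence \eqref{eq:orth} and the chain rule show that $\cL(\theta)$ is a critical value of $R$. In dimension three, $W^{3,2}_{\mathrm{loc}}$ is closed under products and under reciprocals of positive continuous functions. Lemma~\ref{lem:radon} thus gives $R\in C^1(U)\cap W^{3,1}_{\mathrm{loc}}(U)$. By \cite[Theorems~2.1 and~4.1]{BKK}, the critical values of a function in $C^1(\R^n)\cap W^{n,1}(\R^n)$ form a null set. We apply this to the products of $R$ with countably many cutoff functions.
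\end{proof}

\section{Intervals of limiting risks for uniformly distributed inputs}\label{sec:unif}

In this section $p=1$. Lemma~\ref{lem:cantor} provides $n$ functions of one variable, each with almost $n$ derivatives, whose critical values combine to an interval. We insert them into the risk through hat functions (Proposition~\ref{prop:hat}) and through the local inversion result in Lemma~\ref{lem:inv} (Propositions~\ref{prop:41} and~\ref{prop:22}). For non-integer $\gamma$ we denote the usual H\"older class by $C^\gamma$.

\subsection{Functions with a Cantor set of critical points}

\begin{lemma}\label{lem:cantor}
Let $n\in\N$, $\gamma\in(1,n)\setminus\N$, let $U\subseteq\R$ be a non-empty open interval, and let $Q$ be a $C^1$-function near $0\in\R^n$ with $\partial_iQ(0)>0$ for all $i$. Then there exist a compact $K\subseteq U$ and non-negative $A_1,\dots,A_n\in C^\gamma(\R)$, with compact support in $U$ and arbitrarily small supremum norm, such that
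\begin{enumerate}[label=(\roman*)]
\item $A_i'=0$ on $K$ and every point of $K$ is a limit of strict local maximum points of $A_i$, and
\item the set $\{Q(A_1(t_1),\dots,A_n(t_n))\colon t\in K^n\}$ has non-empty interior.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cantor}]
We may assume that $U\supseteq[-1,2]$. Choose $\lambda\in(0,\frac12)$ with $\rho=\lambda^{\gamma/n}>\frac12$. For $\omega\in\{0,1\}^{\N_0}$ let $\kappa(\omega)=(1-\lambda)\sum_j\omega_j\lambda^j$ and $A(\kappa(\omega))=\sum_j\omega_j\lambda^{\gamma j}$, and let $K$ be the range of $\kappa$. A gap of $K$ of generation $j$ has length $(1-2\lambda)\lambda^j$, and across it $A$ increases by a fixed positive multiple of $\lambda^{\gamma j}$. Fix a smooth $B\colon[0,1]\to[0,2]$ which equals $0$ near $0$, equals $1$ near $1$, and has a strict local maximum. Interpolate $A$ on each gap by an affine copy of $B$. Outside $[0,1]$ continue $A$ first by constants and then smoothly to a non-negative function supported in $[-1,2]$.

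Then $\abs{A(t)-A(t')}\le C\abs{t-t'}^\gamma$ for $t'\in K$, and $\abs{A^{(l)}(t)}\le C\operatorname{dist}(t,K)^{\gamma-l}$ for $t\notin K$ and $1\le l\le\lceil\gamma\rceil$. Hence $A\in C^\gamma$. For every $\eta>0$ the functions $A_i=\eta\rho^{i-1}A/\partial_iQ(0)$ satisfy (i).

Given $\omega$, put $t_i=\kappa((\omega_{nj+i-1})_{j\in\N_0})$ and $\tilde Q(\omega)=Q(A_1(t_1),\dots,A_n(t_n))$. Choose $\varepsilon>0$ with $(1-\varepsilon)\rho/(1-\rho)\ge1+\varepsilon$. If $\eta$ is small, then switching $\omega_m$ from $0$ to $1$ increases $\tilde Q$ by an amount between $(1-\varepsilon)\eta\rho^m$ and $(1+\varepsilon)\eta\rho^m$. For every finite word $\sigma$ it follows that $\tilde Q(\sigma01^\infty)\ge\tilde Q(\sigma10^\infty)$. So the interval $[\tilde Q(\sigma0^\infty),\tilde Q(\sigma1^\infty)]$ is covered by the corresponding intervals for $\sigma0$ and $\sigma1$. Choosing the digits successively shows that $\tilde Q$ attains every value in $[\tilde Q(0^\infty),\tilde Q(1^\infty)]$.
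\end{proof}

\subsection{ANNs with one input and many hidden neurons}

\begin{prop}\label{prop:hat}
Let $k\in\N_0$, $n=k+3$, $d=1$, $H=3n$, $D=[-1,2n-1]$, $p=1$. Then there exist $f\in C^k(D,\R)$ and a non-empty open interval $\cJ\subseteq\cC$ in which the risks of stable points are dense.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:hat}]
For $(t,y)$ near $(0,0)$ let $L=(1+\frac34y)^{-1}$ and $t_\pm=(-t\pm L)/2$. Let $N_{t,y}$ be the hat function with support $[t_-,t_+]$ and with its peak of height $2/L$ at $t$. It is realized by three neurons with positive inner weights. It satisfies $\int N_{t,y}=1$, $\int xN_{t,y}=0$, $\int N_{t,y}^2=\frac43+y$, and
\begin{equation}\label{eq:S}
S(t,y):=\int N_{t,y}(x)(x-t)_+\dd x=\frac{(L-3t)^2}{12L},\qquad\partial_tS(t,y)=-\int_t^\infty N_{t,y}(x)\dd x.
\end{equation}
Apply Lemma~\ref{lem:cantor} with $\gamma\in(k+2,n)$, a short interval $U$ around $0$, and $Q(y)=\sum_iy_i$. Choose $F_i\in C^\gamma(\R)$ with $F_i(x)=-x$ for $x\le-\frac14$, with $F_i(x)=0$ for $x\ge\frac14$, and with $F_i(x)=S(x,A_i(x))$ on $U$. Let $f_i=F_i''$, so that $\int f_i(x)(x-q)_+\dd x=F_i(q)$.

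For $t\in U$ the residual $r=N_{t,A_i(t)}-f_i$ vanishes outside $(t_-,t_+)$. The $C^1$-function $q\mapsto\int r(x)(x-q)_+\dd x$ vanishes for $q\le t_-$, for $q=t$, and for $q\ge t_+$. Therefore $r$ is orthogonal to all affine functions, to the three functions $\varphi_j$ of the hat, and to the functions $h_j$ at $t_-$ and $t_+$. In particular,
\[
\textstyle\int r^2=\int f_i^2-\frac43-A_i(t).
\]
If $A_i'(t)=0$, then \eqref{eq:S} shows that $r$ is also orthogonal to the function $h_j$ at the peak.

Let $f(x)=\sum_if_i(x-2i+2)$. For $t\in U^n$ consider the sum of the correspondingly shifted hats $N_{t_i,A_i(t_i)}$. The $n$ residuals live on disjoint intervals and each is orthogonal to the affine functions. So the relations above hold for their sum, and the risk is a constant minus $\sum_iA_i(t_i)$. For $t\in K^n$ we obtain \eqref{eq:orth}, and hence an interval $\cJ\subseteq\cC$.

Write the risk as $\Lambda(t,\zeta)$, where $t$ describes the $n$ peak knots and $\zeta$ collects $c$, the $3n$ coefficients $\alpha_j$, and the other $2n$ knots. These are local coordinates on the parameter space modulo rescalings. The sums of hats form a continuous graph $\zeta(t)$, $t\in U^n$, on which $\partial_\zeta\Lambda=0$. The residual vanishes at the outer knots, so $\partial_\zeta^2\Lambda$ is positive definite on this graph by \eqref{eq:hess}. Near any point of the graph $\zeta(t)$ is thus the unique minimizer of $\Lambda(t,\cdot)$. If every $t_i$ is a strict local maximum point of $A_i$, then $(t,\zeta(t))$ is therefore stable. By Lemma~\ref{lem:cantor}(i) the risks of these points are dense in $\cJ$.
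\end{proof}

\subsection{Prescribing the correlation of the target function with a neuron}

In the rest of this section $d$ is even and $D=[-1,1]^d$. We write $m=d-1$, $\nu=(d+3)/2$, and $x=(z,y)\in\R^m\times\R$. For $(s,u)\in\R^m\times\R$ and $z_*\in(-1,1)^m$ let
\[
\varphi_{s,u}(z,y)=(u+s\cdot z-y-\tfrac12)_+,\qquad t_{z_*}(s,u)=u+s\cdot z_*+\tfrac12\abs s^2.
\]
For $(s,u)$ near $0$ the function $\varphi_{s,u}$ vanishes on $D\cap\{y\ge-\frac14\}$, and $\spro{\varphi_{s,u},1}$ and $\norm{\varphi_{s,u}}^2$ are polynomials in $(s,u)$.

\begin{lemma}\label{lem:inv}
Let $k\in\N_0$, $\gamma\in(k+\nu,k+\nu+\frac12)$, $z_*\in(-1,1)^m$, and let $\chi$ be real analytic near $0\in\R^d$. Then there is a neighborhood $W$ of $0$ with the following property. For every $A\in C^\gamma(\R)$ with compact support in $(0,\infty)$ there exists $g\in C^k(D,\R)$, supported in $\{y<-\frac14\}$, such that
\[
\forall\,(s,u)\in W\colon\quad\spro{g,\varphi_{s,u}}=\chi(s,u)A(t_{z_*}(s,u)).
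\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Regard $\chi$ as a function of $s$ and $t=t_{z_*}(s,u)$. For some $R>0$ it is bounded and holomorphic on the polydisc of radius $3R$. Let $\cI^\beta B(t)=\Gamma(\beta)^{-1}\int_0^t(t-\tau)^{\beta-1}B(\tau)\dd\tau$, acting on the last variable, and let $\cI^0$ be the identity.

The function $B(\zeta,\tau)=\partial_\tau^{\nu-1/2}[\chi(\zeta,\tau)A(\tau)]$, extended by zero to $\tau\le0$, is of class $C^{k+\sigma}$ in $\tau$ with $\sigma\in(\frac12,1)$. By the classical solution of Abel's equation (cf.~\cite[\S13]{SKM}), the function
\[
E(\zeta,\tau)=\frac1{2\sqrt\pi}\int_0^\infty\frac{B(\zeta,\tau)-B(\zeta,\tau-\xi)}{\xi^{3/2}}\dd\xi
\]
satisfies $\cI^{1/2}E=B$. Hence $\cI^\nu E=\chi A$. For $\max_i\abs{\zeta_i}<3R$ and $\tau\le R$, the function $E$ and its $\tau$-derivatives up to order $k$ are bounded, continuous, and holomorphic in $\zeta$, and they vanish for $\tau\le0$.

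Let $\Delta$ be the Laplacian in $\zeta$ and let $\tau_0=\min\{R,R^2/(8m)\}$. For $\max_i\abs{\zeta_i}<2R$ and $\tau\le\tau_0$, Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
\frac{\abs{\Delta^j\cI^jE}}{j!}\le C\,\frac{(2j)!}{(j!)^2}\Bigl(\frac{m\tau_0}{R^2}\Bigr)^j\le C2^{-j}.
\end{equation}
The same bound holds for the $\tau$-derivatives up to order $k$. On this region we therefore obtain a $C^k$-function, holomorphic in $\zeta$, by setting
\[
G=(2\pi)^{-m/2}\sum_{j=0}^\infty\frac{(-1)^j}{2^jj!}\Delta^j\cI^jE.
\]
Put $\zeta=z-z_*$ and $\tau=y+\frac12-\frac12\abs\zeta^2$. Let $g(z,y)$ be the product of $G(\zeta,\tau)$ with a fixed smooth cutoff function which has small support and equals $1$ near $(z_*,-\frac12)$. The change of variables has Jacobian $1$, and
\[
\varphi_{s,u}=(t-\tau-\tfrac12\abs{\zeta-s}^2)_+.
\]
The set $\{\tau\ge0,\varphi_{s,u}>0\}$ lies in any given neighborhood of $(z_*,-\frac12)$ once $(s,u)$ is small. So the cutoff does not affect $\spro{g,\varphi_{s,u}}$ for $(s,u)$ in a neighborhood $W$ of $0$ which is independent of $A$.

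We use Pizzetti's formula in the form
\[
\int_{\R^m}\Psi(s+\xi)(t-\tfrac12\abs\xi^2)_+\dd\xi=(2\pi)^{m/2}\sum_{i=0}^\infty\frac{\Delta^i\Psi(s)}{2^ii!}\,\frac{t^{\nu+i-1}}{\Gamma(\nu+i)},\qquad t\ge0.
\]
For polynomials $\Psi$, the Laplace transform in $t$ turns it into the formula for Gaussian moments. It extends to every $\Psi$ whose Taylor series at $s$ converges uniformly on the ball of integration. After shrinking $W$ we can apply it to $G(\cdot,\tau)$ with $t-\tau$ in place of $t$ and integrate over $\tau\in[0,t]$. This gives
\[
\spro{g,\varphi_{s,u}}=\sum_{i,j=0}^\infty\frac{(-1)^j}{2^{i+j}\,i!\,j!}\Delta^{i+j}\cI^{\nu+i+j}E(s,t).
\]
The series converges absolutely by \eqref{eq:cauchy}. For each $l\ge1$ the terms with $i+j=l$ cancel, which leaves $\cI^\nu E=\chi A$. For $t\le0$ both sides of the claimed identity vanish.
\end{proof}

\subsection{ANNs with many inputs and one hidden neuron}

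\begin{prop}\label{prop:41}
Let $k\in\N_0$, $d=2k+4$, $H=1$, $D=[-1,1]^d$, $p=1$. Then there exist $f\in C^k(D,\R)$ and a non-empty open interval $\cJ\subseteq\cC$ in which the risks of stable points are dense.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:41}]
Here $k+\nu=d-\frac12$. Fix $\gamma\in(d-\frac12,d)$ and affinely independent points $z_1,\dots,z_d\in(-1,1)^m$. The functions $t_i=t_{z_i}(s,u)$ have the independent gradients $(z_i,1)$ at $0$, so they form local coordinates. Let $\chi(s,u)$ be the distance in $L^2(D)$ from $\varphi_{s,u}$ to the constants. This function is positive and analytic near $0$. Choose $\delta>0$ so small that Lemma~\ref{lem:inv} applies for all $z_i$ on $\{t\in(0,\delta)^d\}$.

Take $A_1,\dots,A_d$ from Lemma~\ref{lem:cantor} with $U=(0,\delta)$ and $Q(y)=\sum_iy_i$, and let $g_i$ be the function from Lemma~\ref{lem:inv} for $z_i$ and $A_i$. Let $f=g_0+\sum_{i=1}^dg_i$, where $g_0$ is smooth, is supported in $\{y>0\}$, and is chosen so that $\spro{f,1}=0$. With $\psi(t)=\sum_iA_i(t_i)$ we obtain on $U^d$ that
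\[
\min_{c,\alpha}\norm{c+\alpha\varphi_{s,u}-f}^2=\norm f^2-\psi(t)^2.
\]
The minimizing pair is unique and has $\alpha=\psi/\chi$.

Let $t\in K^d$ satisfy $\psi(t)>0$. Then the derivatives of the risk in $c,\alpha,s,u$ vanish and $\alpha\ne0$. The residual is thus orthogonal to $1$, and on $\{\varphi_{s,u}>0\}$ it is orthogonal to $1$, to the components of $z$, and to $u+s\cdot z-y-\frac12$. This is \eqref{eq:orth}, and Lemma~\ref{lem:cantor}(ii) gives an interval $\cJ\subseteq\cC$. If every $t_i$ is a strict local maximum point of $A_i$, then $\psi(t)>0$ and we obtain a strict local minimum in $(c,\alpha,s,u)$. Such a point is stable. By Lemma~\ref{lem:cantor}(i) the risks of these points are dense in $\cJ$.
\end{proof}

\subsection{ANNs with two inputs and two hidden neurons}

\begin{prop}\label{prop:22}
Let $d=H=2$, $D=[-1,1]^2$, $p=1$. Then there exists $f\in C(D,\R)$ such that $\cC$ has non-empty interior.
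\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:22}]
We use two neurons with disjoint supports. Three of their four position variables carry Cantor sets, and the fourth one solves the equation for the outer bias.

Fix $\gamma\in(\frac52,3)$, let $\chi(s,u)=\norm{\varphi_{s,u}}$, and use the local coordinates $t=(t_1,t_2)$ which belong to the points $z_*=\frac12$ and $z_*=-\frac12$. Write $\hat\varphi_t=\varphi_{s,u}/\chi(s,u)$ and $M(t)=\spro{\hat\varphi_t,1}$. The function $M$ is even in $s$ and equals $[\frac32(u+\frac12)]^{1/2}$ for $s=0$. Since $u=\frac12(t_1+t_2)+O(\abs t^2)$, we have $\partial_2M(0)>0$. Choose $\delta>0$ such that on $[0,4\delta]^2$ it holds that $\partial_2M>0$ and Lemma~\ref{lem:inv} applies for both points $z_*$.

Let $U\subseteq(\delta,3\delta)$ be a short interval around $2\delta$ and let $A_0\in C_c^\infty((0,\infty))$ equal $1$ on $U$. Take $A_1,A_2,A_3$ from Lemma~\ref{lem:cantor} for $Q(y)=(1+y_1+y_2)^2+(1+y_3)^2$. Lemma~\ref{lem:inv} provides continuous $g,\tilde g$, supported in $\{y<-\frac14\}$, with
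\[
\spro{g,\hat\varphi_t}=\psi(t):=A_0(t_1)+A_1(t_1)+A_2(t_2),\qquad\spro{\tilde g,\hat\varphi_t}=\tilde\psi(t):=A_0(t_1)+A_3(t_1).
\]
Let $f(z,y)=g(z,y)+\tilde g(z,-y)+g_0(z,y)$, where $g_0$ is continuous, is supported in $\{\abs y<\frac14\}$, and is chosen so that $\spro{f,1}=2M(2\delta,2\delta)$.

Consider the ANN $c+\alpha\hat\varphi_t(z,y)+\tilde\alpha\hat\varphi_{\tilde t}(z,-y)$. For $c=0$ its risk is
\[
\norm f^2+(\alpha-\psi(t))^2+(\tilde\alpha-\tilde\psi(\tilde t))^2-\psi(t)^2-\tilde\psi(\tilde t)^2.
\]
Let $t_1,t_2,\tilde t_1\in K$, $\tilde t_2\in[\delta,3\delta]$, $\alpha=\psi(t)$, $\tilde\alpha=\tilde\psi(\tilde t)$, and $c=0$. Then the derivatives in $\alpha,\tilde\alpha,t,\tilde t$ vanish. The derivative in $c$ is
\[
2\bigl[\psi(t)M(t)+\tilde\psi(\tilde t)M(\tilde t)-2M(2\delta,2\delta)\bigr].
\]
If $U$ is short and $A_1,A_2,A_3$ are small, this is negative for $\tilde t_2=\delta$ and positive for $\tilde t_2=3\delta$. So it vanishes for some $\tilde t_2$, and then \eqref{eq:orth} holds as in the previous proof. The risk is $\norm f^2-Q(A_1(t_1),A_2(t_2),A_3(\tilde t_1))$, and Lemma~\ref{lem:cantor}(ii) applies.
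\end{proof}

\section{Intervals of limiting risks for ANNs with one input and four hidden neurons}\label{sec:four}

The aim of this section is Proposition~\ref{prop:14}. We place one knot in a gap of the support of $\mu$. This separates a problem with two knots from a problem with one knot. The single knot can range over a Cantor set of dimension close to $1$. In view of Lemma~\ref{lem:sard}, the other two knots then need a set of critical positions of dimension larger than $1$.

To find such a set we treat the moments of the data as unknowns. In Lemma~\ref{lem:fields} we construct vector fields which move one knot at a time and preserve criticality. We do not require them to commute. Instead, in Lemma~\ref{lem:jets} we compose their flows so that each knot determines the other in a H\"older continuous way. Whitney's extension theorem then turns the moments into actual data.

\subsection{A manifold of formal critical points with two knots}

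\begin{setting}\label{set:formal}
Let $V$ be the five-dimensional space of the triples $g=(g_0,g_1,g_2)$ of affine functions with $g_0'-g_1'+g_2'=0$. For knots $q_1<q_2$ identify $g$ with the function which equals $g_0,g_1,g_2$ on the three cells. Let $\epsilon_1=1$, $\epsilon_2=-1$, and
\begin{gather*}
1=(1,1,1),\qquad h_1=(0,1,1),\qquad h_2=(1,1,0),\qquad\varphi_j=\epsilon_j(x-q_j)h_j,\\
J_jg=(g_j-g_{j-1})(q_j),\qquad S_jg=g_j'-g_{j-1}'.
\end{gather*}
For $\ell>0$ and linear functionals $M_1,M_2$ on the polynomials of degree at most $2$, let $M_3=\int_{-1-\ell}^{1+\ell}\cdot\dd x$ and
\[
\spro{g,\tilde g}=M_1(g_0\tilde g_0)+(M_2-M_1)(g_1\tilde g_1)+(M_3-M_2)(g_2\tilde g_2).
\]
Let $q^*=(-1,1)$ and $M_j^*=\int_{-1-\ell}^{q_j^*}\cdot\dd x$. For $(q,M)$ near $(q^*,M^*)$ this form is an inner product on $V$. Let $e_j\in V$ represent $J_j$ and let $T_{ij}=\spro{e_i,e_j}$. For $N\in V$ let $E=\spro{N,N}$ and
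\begin{gather*}
P_j^0=M_j(\tfrac12(q_j-x)^2),\qquad P_j^1=M_j(q_j-x),\qquad P_j^2=M_j(1),\\
F_j^0=\spro{N,\varphi_j},\qquad F_j^1=-\epsilon_j\spro{N,h_j}.
\end{gather*}
Let $N^*$ be the sum of $\varphi_1+\varphi_2$ and the constant for which $\spro{N^*,1}=0$ at $(q^*,M^*)$. Let $\cM$ be the set of all $(q,M,N)$ near $\xi^*=(q^*,M^*,N^*)$ with
\[
T_{12}=0,\qquad J_1N=J_2N=\spro{N,1}=0.
\]
\end{setting}

The functions $1,\varphi_1,\varphi_2,h_1,h_2$ form a basis of $V$, with $J_i\varphi_j=0$ and $J_ih_j=\epsilon_j\delta_{ij}$. On $\cM$ we have $N=c+(S_1N)\varphi_1+(S_2N)\varphi_2$ for some $c\in\R$, which is an ANN with two neurons.

\begin{lemma}\label{lem:fields}
Assume Setting~\ref{set:formal}. There exists $\ell\in(0,1)$ such that $\cM$ is a smooth manifold containing $\xi^*$, on which there are smooth vector fields $X_1,X_2,Y_1,Y_2$ and smooth functions $P_j^3>0$ and $F_j^2$ with the following properties for $i,j\in\{1,2\}$:
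\begin{enumerate}[label=(\roman*)]
\item $X_iq_j=\delta_{ij}$, $X_iE=0$, $X_iP_j^l=\delta_{ij}P_j^{l+1}$ for $l\le2$, and $X_iF_j^l=\delta_{ij}F_j^{l+1}$ for $l\le1$;
\item $Y_i$ does not change $(q,M)$, $Y_iE=1$, and $Y_iF_j^0=0$ for $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fields}]
We first work at $(q^*,M^*)$ and use Lemma~\ref{lem:jump}. The functional $g_0'-g_1'+g_2'$ is represented by
\[
\bn=\bigl(12\ell^{-3}(x+1+\tfrac\ell2),\ -\tfrac32x,\ 12\ell^{-3}(x-1-\tfrac\ell2)\bigr).
\]
We find $\norm\bn^2=24\ell^{-3}+\frac32$, $J_1\bn=J_2\bn=\frac32-6\ell^{-2}$, and $\spro{\hat e_1,\hat e_2}=1$. Hence
\[
T_{12}=1-\frac{(\frac32-6\ell^{-2})^2}{24\ell^{-3}+\frac32}.
\]
This is positive for $\ell=1$ and tends to $-\infty$ as $\ell\to0$. Fix a zero $\ell\in(0,1)$.

Since $J_1e_2=T_{12}=0$, the function $e_2$ is continuous at $q_1$. By \eqref{eq:rep} and $J_2\bn<0$, it is a positive multiple of $\bn$ on the left cell. So it increases there, and $e_2(q_1)>0$. Its integral over the middle cell is $J_2(0,1,0)=-1$, so it decreases on that cell. The reflection $x\mapsto-x$ maps $e_2$ to $-e_1$. We conclude that
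\begin{equation}\label{eq:signs}
S_1e_2<0<e_2(q_1),\qquad e_1(q_2)<0<S_2e_1.
\end{equation}

Now let $(q,M)$ be any nearby point with $T_{12}=0$. For $\pi_j\in\R$ let $Z_j$ be the direction in which $q_j$ changes at rate $1$ and $M_j$ changes at the rate $\pi_j$ times the evaluation at $q_j$. Then $Z_jJ_i=\delta_{ij}S_j$. For fixed $g,\tilde g\in V$ with $J_jg=0$ at this point,
\begin{equation}\label{eq:var}
Z_j\spro{g,\tilde g}=-\pi_j\,g(q_j)\,J_j\tilde g.
\end{equation}
If $\mathsf G$ is the Gram matrix in a fixed basis of $V$, then $T_{12}=J_1\mathsf G^{-1}J_2^\top$. Differentiating this and using \eqref{eq:var} gives, for $\{i,j\}=\{1,2\}$,
\[
Z_jT_{12}=S_je_i+\pi_j\,e_i(q_j)\,T_{jj}.
\]
By \eqref{eq:signs} the differential of $T_{12}$ does not vanish. The other equations for $\cM$ are independent linear conditions on $N$, so $\cM$ is a smooth manifold. Moreover, the choice
\[
\pi_j=P_j^3:=-\frac{S_je_i}{e_i(q_j)T_{jj}}>0
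\]
gives $Z_jT_{12}=0$.

Let $X_j$ act on $(q,M)$ as $Z_j$ and on $N$ by $X_jN=\beta_je_j$, where $\beta_j=-S_jN/T_{jj}$. For all $i,j$ we have $X_j(J_iN)=\delta_{ij}S_jN+\beta_jT_{ij}=0$. Put $F_j^2=\pi_jN(q_j)-\beta_j$. By \eqref{eq:var}, every fixed $g\in V$ satisfies
\[
X_j\spro{N,g}=-F_j^2\,J_jg.
\]
The choice $g=1$ completes the proof that $X_j$ is tangent to $\cM$. The choices $g=h_i$ and $g=\varphi_i$, together with $\partial_{q_i}\varphi_i=-\epsilon_ih_i$, give the identities for $F_i^l$. The identities for $P_i^l$ follow directly from the definition of $Z_j$. Finally, $X_jE=(2\beta_j-\pi_jN(q_j))J_jN=0$.

Let $\psi_j\in\operatorname{span}\{1,\varphi_1,\varphi_2\}$ satisfy $\spro{\psi_j,1}=0$ and $\spro{\psi_j,\varphi_i}=\delta_{ij}$. Let $Y_j$ fix $(q,M)$ and act by $Y_jN=\psi_j/(2S_jN)$. This is well defined because $S_jN^*=1$. The field $Y_j$ is tangent to $\cM$, and (ii) follows from $\spro{N,\psi_j}=S_jN$.
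\end{proof}

\subsection{A Cantor family of formal critical points}\label{subsec:digits}

Let $\iota\colon\N\to\N$ exchange $8l+1$ and $10l+2$ for every $l\in\N_0$ and fix all other numbers. This is an involution with $\iota(n)\le\frac54n+1$. Let $\Omega$ be the set of all arrays $\omega=(\omega_n^j)_{j\in\{1,2,3\},n\in\N}$ of digits in $\{0,1\}$ with
\[
\omega_n^2=\omega_{\iota(n)}^1\qquad\text{for all }n.
\]
We call $n$ the level of the position $(j,n)$. The \emph{free} positions are the $(1,n)$ with $\iota(n)\ge n$, the $(2,n)$ with $\iota(n)>n$, and all $(3,n)$. The digits at the free positions can be chosen arbitrarily. Every other digit is a copy of a free digit of the same or a lower level.

There are at least $2n+\frac n8-\frac n{10}-1=\frac{81}{40}n-1$ free positions of level at most $n$. List the free positions by increasing level and give them the weights $c_n^j=\frac12,\frac14,\frac18,\dots$ in this order. Give all other positions the weight $0$. Put $\gamma=\frac{161}{80}$ and $\lambda=2^{-162/161}$, so that $\lambda^\gamma=2^{-81/40}$. Then
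\begin{equation}\label{eq:weights}
\gamma>2,\qquad\lambda<\tfrac12,\qquad c_n^j=O(\lambda^{\gamma n}).
\end{equation}

Fix a small $\eta>0$. For $\omega\in\Omega$ start at $\xi^*$ and, for $n=1,2,\dots$, follow $X_1,X_2,Y_1,Y_2$ in turn for the times
\[
\eta\lambda^n\omega_n^1,\qquad\eta\lambda^n\omega_n^2,\qquad\eta c_n^1\omega_n^1,\qquad\eta c_n^2\omega_n^2.
\]
The total time is $O(\eta)$. Hence the path stays in a fixed compact coordinate ball of $\cM$ and converges to a point $\xi(\omega)$. At this point Lemma~\ref{lem:fields} gives
\begin{equation}\label{eq:values}
\textstyle q_j=q_j^*+\eta\sum_n\lambda^n\omega_n^j,\qquad E=E(\xi^*)+\eta\sum_n(c_n^1\omega_n^1+c_n^2\omega_n^2).
\end{equation}
Let $K_j$ be the Cantor set of these values of $q_j$. Either knot determines both $\omega^1$ and $\omega^2$, and hence $\xi(\omega)$. We may therefore regard $P_j^l$ and $F_j^l$ as functions on $K_j$.

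\begin{lemma}\label{lem:jets}
For $j\in\{1,2\}$ there exist $P_j\in C^3(\R)$ and $F_j\in C^2(\R)$ such that on $K_j$ it holds that $P_j^{(l)}=P_j^l$ for $l\le3$ and $F_j^{(l)}=F_j^l$ for $l\le2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:jets}]
Let $(u^0,\dots,u^k)$ be either $(P_j^0,\dots,P_j^3)$ or $(F_j^0,F_j^1,F_j^2)$. By Whitney's extension theorem~\cite{W34} it suffices to show, for $l\le k$ and uniformly in $t,t'\in K_j$, that
\begin{equation}\label{eq:whitney}
\textstyle u^l(t')-\sum_{i=0}^{k-l}u^{l+i}(t)\frac{(t'-t)^i}{i!}=o(\abs{t'-t}^{k-l}).
\end{equation}
Let $t\ne t'$ belong to $\omega,\tilde\omega$. Let $n$ be the first level at which $(\omega^1,\omega^2)$ and $(\tilde\omega^1,\tilde\omega^2)$ differ, and let $m$ be the first level at which $\omega^j$ and $\tilde\omega^j$ differ. A difference in the other row at level $n$ reappears in row $j$ at level $\iota(n)$. Hence $n\le m\le\frac54n+1$. Since $\lambda<\frac12$, the distance $\abs{t'-t}$ is comparable to $\lambda^m$.

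Run both paths on a common time axis, on which every move has its maximal duration and a path rests if its digit is $0$. Along either path, Lemma~\ref{lem:fields} gives
\begin{equation}\label{eq:chain}
\mathrm du^l=u^{l+1}\dd q_j+\mathrm dR^l\qquad(l<k),
\end{equation}
where $R^l$ collects the contributions of $Y_1$ and $Y_2$. For the functions $P_j^l$ we have $R^l=0$. For the functions $F_j^l$, the variation of $R^l$ from level $i$ on is $O(\lambda^{\gamma i})$ by \eqref{eq:weights}, and only $Y_j$ contributes to $R^0$.

\emph{Levels below $m$.} The two paths agree before level $n$ and stay within distance $O(\lambda^n)$ afterwards. So the difference $\Delta u^k$ of their values of $u^k$ is $O(\lambda^n)$. Before level $m$ they have the same motion of $q_j$, whose variation from level $n$ on is $O(\lambda^n)$. Before level $m$ they also follow $Y_j$ at the same times. For the functions $F_j^l$ this gives $\Delta R^0=O(\lambda^n\lambda^{\gamma n})$, while $\Delta R^1=O(\lambda^{\gamma n})$. We integrate \eqref{eq:chain} successively for $l=k-1,\dots,0$. In both cases we obtain, up to the start of level $m$,
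\begin{equation}\label{eq:before}
\Delta u^l=O(\lambda^{n(k-l+1)})=O(\lambda^{m(k-l+1/5)}).
\end{equation}
The last step uses $n\ge\frac45(m-1)$ and $k-l\le3$.

\emph{Levels from $m$ on.} At the start of level $m$ both paths have the same value $t_0$ of $q_j$. Let $\Pi$ be the polynomial of degree at most $k$ whose derivatives at $t_0$ are the values of $u^0,\dots,u^k$ on the first path at this moment. Afterwards $q_j$ and $u^k$ vary by $O(\lambda^m)$. Integrating \eqref{eq:chain} again gives, with $\sigma=\gamma-2\in(0,\frac15)$,
\[
u^l(t)=\Pi^{(l)}(t)+O(\lambda^{m(k-l+\sigma)}).
\]
The same argument for the second path and \eqref{eq:before} give this estimate at $t'$ with the same polynomial $\Pi$. The left hand side of \eqref{eq:whitney} vanishes for the derivatives of $\Pi$. For the $u^l$ it is therefore $O(\lambda^{m(k-l+\sigma)})$, which proves \eqref{eq:whitney}.
\end{proof}

\subsection{Construction of the density and the target function}

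\begin{prop}\label{prop:14}
Let $d=1$, $H=4$, $D=[-2,7]$. Then there exist $f\in C(D,\R)$ and $p\in C(D,[0,\infty))$ such that $\cC$ has non-empty interior.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:14}]
The density will be positive exactly on $D_1=(-1-\ell,1+\ell)$ and on $D_2=(5,7)$. After constructing the data we restrict attention to those $\omega\in\Omega$ whose digits vanish up to a sufficiently large level $n_0$.

\emph{The first interval.} Let $P_j,F_j$ be as in Lemma~\ref{lem:jets}, so that $P_j'''(q_j^*)>0$. Choose $p$ continuous, positive on $D_1$, zero at its endpoints, and equal to $P_j'''$ near $q_j^*$. We also require that on each of the three cells determined by $q^*$ the moments of $p$ up to order two are those of the Lebesgue measure. To achieve this, modify the constant $1$ in a bounded way on very short neighborhoods of the four points $q_1^*,q_2^*,\pm(1+\ell)$. Then correct the small errors in the moments by small continuous functions supported in the middle thirds of the cells.

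Next choose $f$ continuous with compact support in $D_1$ such that $fp=F_j''$ near $q_j^*$ and such that $\int_{D_1}fgp\dd x=\spro{N^*,g}$ for all $g\in V$ at $(q^*,M^*)$. The second condition can again be met by corrections inside the cells.

The function $t\mapsto\int_{-1-\ell}^t\frac12(t-x)^2p(x)\dd x$ has the third derivative $p$. At $q_j^*$ it agrees with $P_j$ to second order. So it equals $P_j$ near $q_j^*$. In the same way $\int_{D_1}(\epsilon_j(x-t))_+fp\dd x=F_j(t)$ for $t$ near $q_j^*$.

Now let $(q,M,N)=\xi(\omega)$. The first of these identities and its derivatives show that $M_j$ is integration against $p$ up to $q_j$. Thus the inner product in Setting~\ref{set:formal} is that of $L^2(D_1,p\dd x)$. The second identity and its derivative show that $N-f$ is orthogonal to $\varphi_j$ and $h_j$ in this space. Both $N$ and $f$ are orthogonal to $1$. Consequently,
\begin{equation}\label{eq:first}
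\textstyle N-f\perp V,\qquad\int_{D_1}(N-f)^2p\dd x=\int_{D_1}f^2p\dd x-E(\xi(\omega)).
\end{equation}

\emph{The second interval.} Let $p$ be continuous, positive on $D_2$, zero at its endpoints, and equal to $1$ near $6$. Let $t(\omega)=6+\eta\sum_n\lambda^n\omega_n^3$. By \eqref{eq:weights} and Whitney's extension theorem there exists $A\in C^2(\R)$ with
\[
\textstyle A(t(\omega))=\eta\sum_nc_n^3\omega_n^3,\qquad A'(t(\omega))=A''(t(\omega))=0.
\]
Let $\tilde\varphi_t$ be the component of $(x-t)_+$ orthogonal to the affine functions in $L^2(D_2,p\dd x)$. Its norm $\chi(t)$ is positive and smooth near $6$. Choose $F_3\in C^2(\R)$ with compact support in $D_2$ and with $F_3=\chi\sqrt{1+A}$ near $6$. Then $f_0=F_3''/p$ is orthogonal to the affine functions, and its inner product with $\tilde\varphi_t$ is $F_3(t)$.

For $t$ near $6$, the best approximation of $f_0$ from $\operatorname{span}\{1,x,(x-t)_+\}$ is therefore $\alpha(t)\tilde\varphi_t$, where $\alpha=\sqrt{1+A}/\chi>0$. Its residual $r_t$ satisfies
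\begin{equation}\label{eq:second}
\textstyle\int_{D_2}r_t^2p\dd x=\int_{D_2}f_0^2p\dd x-1-A(t).
\end{equation}
The derivative of the left hand side is $-2\alpha(t)\int_t^7r_tp\dd x$. For $t=t(\omega)$ the residual is thus orthogonal to $1$, $x$, $(x-t)_+$, and $\one_{(t,7)}$.

\emph{Joining the two parts.} Write $\alpha(t)\tilde\varphi_t=L_t+\alpha(t)(x-t)_+$ with $L_t$ affine. Let $N_2$ and $N_2^*$ be the rightmost affine pieces of $N$ and $N^*$. Put
\[
B(x)=N_2^*(x)+(x-3)-L_6(x),\qquad f=f_0+B\quad\text{on }D_2.
\]
Extend $f$ continuously to $D$ and extend $p$ by zero. If $n_0$ is large, then the affine function $L_{t(\omega)}+B-N_2$ is close to $x-3$. It thus equals $\alpha_3(x-q_3)$ with $\alpha_3>0$ and $q_3\in(2,5)$. With $t=t(\omega)$, the ANN
\[
N+\alpha_3(x-q_3)_++\alpha(t)(x-t)_+
\]
has four neurons. Its residual is $N-f$ on $D_1$ and $r_t$ on $D_2$. The orthogonality relations on the two intervals give \eqref{eq:orth}. By \eqref{eq:values}, \eqref{eq:first}, and \eqref{eq:second}, its risk is a constant minus
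\[
\textstyle\eta\sum_{j=1}^3\sum_{n>n_0}c_n^j\omega_n^j.
\]
The free digits above level $n_0$ are arbitrary, and their weights form a tail of the sequence $\frac12,\frac14,\frac18,\dots$ Hence these sums fill a non-degenerate interval.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

It remains to pass from the extremal architectures to all others by means of Section~\ref{sec:red}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $dH\le3$, then $(d,H)$ is componentwise at most $(1,3)$ or $(3,1)$. By Lemma~\ref{lem:mono}(i) and Propositions~\ref{prop:13} and~\ref{prop:31}, a positive multiple of $\cC_{f,p}$ lies in a null set. Thus (i) implies (ii), and (ii) clearly implies (iii).

If $dH\ge4$, then $(d,H)$ is componentwise at least $(4,1)$, $(2,2)$, or $(1,4)$. If in addition $d\ge2$, then one of the first two alternatives holds. Lemma~\ref{lem:mono}(i), Proposition~\ref{prop:41} with $k=0$, and Propositions~\ref{prop:22} and~\ref{prop:14} show that (iii) fails, with $p=1$ in the first two alternatives.
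\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Start from Proposition~\ref{prop:41} if $d\ge2k+4$ and from Proposition~\ref{prop:hat} otherwise. Lemma~\ref{lem:mono} gives $f\in C^k(D,\R)$ and a non-empty open interval $\cJ\subseteq\cC_{f,1}$ in which the risks of stable points of a width at most $H$ are dense. Given $\cJ'$, choose such a point with risk in $\cJ'$ and apply Lemma~\ref{lem:trap} with a sufficiently small $\varepsilon$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BHS} M.~Bena\"im, J.~Hofbauer, and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.} 44 (2005), 328--348.

\bibitem{BLP} J.~Bolte, T.~Le, and E.~Pauwels. Subgradient sampling for nonsmooth nonconvex minimization. arXiv:2202.13744.

\bibitem{BKK} J.~Bourgain, M.~V.~Korobkov, and J.~Kristensen. On the Morse--Sard property and level sets of $W^{n,1}$ Sobolev functions on $\R^n$. \emph{J. Reine Angew. Math.} 700 (2015), 93--112. arXiv:1201.1416.

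\bibitem{CJR} P.~Cheridito, A.~Jentzen, and F.~Rossmannek. Landscape analysis for shallow neural networks: complete classification of critical points for affine target functions. arXiv:2103.10922.

\bibitem{CB} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{Advances in Neural Information Processing Systems} 31 (2018).

\bibitem{Cor} A.~M.~Cormack. Representation of a function by its line integrals, with some radiological applications. \emph{J. Appl. Phys.} 34 (1963), 2722--2727.

\bibitem{DDKL} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D.~Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20 (2020), 119--154.

\bibitem{EJRW} S.~Eberle, A.~Jentzen, A.~Riekert, and G.~S.~Weiss. Existence, uniqueness, and convergence rates for gradient flows in the training of artificial neural networks with ReLU activation. arXiv:2108.08106.

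\bibitem{Gri} E.~L.~Grinberg. On the smoothness hypothesis in Sard's theorem. \emph{Amer. Math. Monthly} 92 (1985), 733--734.

\bibitem{IJKR} S.~Ibragimov, A.~Jentzen, T.~Kr\"oger, and A.~Riekert. On the existence of infinitely many realization functions of non-global local minima for artificial neural networks with ReLU activation. arXiv:2202.11481.

\bibitem{JR} A.~Jentzen and A.~Riekert. Convergence analysis for gradient flows in the training of artificial neural networks with ReLU activation. arXiv:2107.04479.

\bibitem{Kak} S.~Kakeya. On the partial sums of an infinite series. \emph{T\^ohoku Sci. Rep.} 3 (1914), 159--164.

\bibitem{Nat} F.~Natterer. \emph{The Mathematics of Computerized Tomography}. Teubner and Wiley, 1986.

\bibitem{SKM} S.~G.~Samko, A.~A.~Kilbas, and O.~I.~Marichev. \emph{Fractional Integrals and Derivatives}. Gordon and Breach, 1993.

\bibitem{W34} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.} 36 (1934), 63--89.

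\bibitem{W35} H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1 (1935), 514--517.

\bibitem{Woj} S.~Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530.

\end{thebibliography}
\end{document}
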